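# Minimax Posterior Averaging in Neighborhoods of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonhomme and Weidner showed that posterior average effects (PAE) minimize worst-case specification error in $\chi^2$ neighborhoods whose size $\epsilon$ is below a threshold $\bar\epsilon$, and that they lose at most a factor of two in general. We solve the minimax problem for every $\phi$-divergence and every $\epsilon$, among all estimators, without boundedness or smoothness assumptions. The solution averages posterior M-estimates in place of posterior means. We also obtain stronger guarantees for PAE themselves. They are exactly minimax for all $\phi$ and $\epsilon$ when the posterior is symmetric. Above the $\chi^2$ threshold, the factor two improves to $2\epsilon/(\epsilon+\bar\epsilon)$. In small neighborhoods, we find the exact coefficient of $\epsilon$ in their excess error.

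## 1 Introduction

Many quantities reported in applied work, such as the share of low-quality teachers or an average partial effect, are means of functions of unobservables. One way to estimate them is to choose a parametric reference distribution for the unobservables, compute a posterior mean for each observation, and average. Bonhomme and Weidner (2022a, BW hereafter) call the result a posterior average effect (PAE).

BW evaluate estimators by their worst-case specification error over a $\phi$-divergence neighborhood of size $\epsilon$. They prove three results within the class of asymptotically linear estimators. PAE are optimal up to an $O(\epsilon)$ term (their Theorem 1). They are exactly optimal for the $\chi^2$ divergence when $\epsilon\le\bar\epsilon$ (their Theorem 2). They are always optimal up to a factor of two (their Theorem 3). The exact result is thus confined to one divergence and to small neighborhoods. It is empty when the target's deviation from its posterior mean is unbounded, since $\bar\epsilon$ is then zero.

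Our main result, Theorem 2, removes these restrictions. For any convex $\phi$ and any $\epsilon$, we construct an estimator with minimum worst-case specification error among all estimators. It is again a sample average of posterior summaries. The squared loss that defines the posterior mean is replaced by a loss derived from $\phi$. In the setting of BW's Theorem 2 the construction returns the PAE.

Since this estimator depends on $\epsilon$ and the PAE does not, we also ask how much is lost by reporting the PAE. Theorem 1 identifies the $O(\epsilon)$ term. Theorem 3 gives a $\chi^2$ bound that equals one at $\bar\epsilon$ and stays below two thereafter, together with a bound for unbounded targets. Theorem 4 gives the sharp factor in terms of posterior asymmetry, for all $\phi$ and $\epsilon$. Finally, we show that the exact optimality of PAE in small neighborhoods characterizes the locally quadratic divergences.

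**Related literature and outline.** The idea of obtaining an optimal affine estimator from a hardest pair of models is classical; see Sukharev (1986), Donoho (1994), Juditsky and Nemirovski (2009), and Armstrong and Kolesár (2018). For latent distributions, Polyanskiy and Wu (2019) use it to characterize minimax risk up to constants over compact convex classes, and Ignatiadis and Wager (2022) use it for empirical Bayes inference. Theorem 2 follows this idea. Its contribution is the form of the solution and exact attainment without compactness.

Dual formulas for a single worst-case expectation appear in Ben-Tal *et al.* (2013) and Christensen and Connault (2023). Expansions of such expectations, including the skewness term in Theorem 1, appear in Lam (2016) and He and Lam (2021); we add the comparison with the minimax value. Bonhomme and Weidner (2022b) and Andrews *et al.* (2026) study local criteria that also account for sampling error.

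Section 2 previews the results in an example. Section 3 states the theorems, Section 4 gives two converses, and Section 5 concludes. Proofs are in the appendix.

## 2 Motivating example: teacher effects

Consider BW's leading example, $Y_{ij}=\alpha_i+\varepsilon_{ij}$ for $j=1,\dots,J$, with a normal reference distribution. The posterior of teacher quality $\alpha_i$ is then normal.

Suppose first that the target is $\Pr(\alpha\le a)$. The PAE averages the posterior probabilities $p_i$ that $\alpha_i\le a$. In Kullback–Leibler neighborhoods it is strictly suboptimal for all small $\epsilon$, unless $a$ is the reference mean of $\alpha$. Apart from boundary cases, which do not occur for small $\epsilon$, an exactly minimax estimator is
$$
c_0+\frac1n\sum_{i=1}^n\frac{1}{\tau_++\tau_-}\log\frac{1-p_i+p_i\exp(\tau_+)}{1-p_i+p_i\exp(-\tau_-)},\tag{1}
$$
for three constants $c_0,\tau_+,\tau_-$. The summand tends to $p_i$ as $\tau_\pm\to0$.

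Suppose next that the target is the mean of $W\alpha$ for a covariate $W$, as in a regression of teacher quality on $W$. Here $\bar\epsilon=0$. Nevertheless, the PAE is exactly minimax for every divergence and every $\epsilon$ for which the target is well defined.

Lastly, for the mean of $\exp(\alpha)$ the posterior is skewed and again $\bar\epsilon=0$. In $\chi^2$ neighborhoods, the excess error of the PAE vanishes faster than any power of $\epsilon$.

## 3 Framework and main results

### 3.1 Neighborhoods and a benchmark for all estimators

Let $Y=g(U,X)$, where $U$ is unobserved and $Z=(Y,X)$ is observed. All variables are finite-dimensional. The target is the mean of a scalar $\delta=\delta(U,X)$. As in BW, the distribution of $X$ is held fixed. Finite-dimensional parameters are set at the probability limits of their estimators and dropped from the notation. These estimators enter through a moment function $\psi=\psi(Z)\in\mathbb R^k$, which may be absent.

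We write $\mathbb E$ for expectations under the reference model. A candidate density $f_0$ of $U\mid X$ is represented by its ratio $r=f_0/f_*$ to the reference density. BW's neighborhood is
$$
\Gamma_\epsilon=\{r\ge0:\ \mathbb E[r\mid X]=1,\ \ \mathbb E\,\phi(r)\le\epsilon,\ \ \mathbb E[r\psi]=0\},\qquad \epsilon>0.
$$
We maintain the following conditions throughout.

**Assumption 1.** *The function $\phi:[0,\infty)\to[0,\infty]$ is convex and finite on $(0,\infty)$, with $\phi(1)=0$. The function $\psi$ is integrable with mean zero. The product $r\delta$ is integrable for each $r\in\Gamma_\epsilon$.*

Nonnegativity of $\phi$ is a normalization, since adding a multiple of $r-1$ leaves the divergence unchanged. The last condition only says that the target exists.

The sample average of a function $\gamma(Z)$ has worst-case specification error
$$
b_\epsilon(\gamma)=\sup_{r\in\Gamma_\epsilon}\big|\mathbb E[r(\gamma-\delta)]\big|,
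$$
which is taken to be infinite if one of the expectations fails to exist. The PAE uses $\gamma^{\rm P}=\mathbb E[\delta\mid Z]$. We set
$$
e=\delta-\gamma^{\rm P},\qquad V=\mathbb E[e^2],\qquad \bar\epsilon=\frac{V}{2\,\operatorname{ess\,sup}e^2},
$$
where $\bar\epsilon$ is defined when $0<V<\infty$. This is BW's threshold, with an essential supremum in place of their supremum.

Two ratios $r_+$ and $r_-$ are observationally equivalent if $\mathbb E[r_+\mid Z]=\mathbb E[r_-\mid Z]$. Our benchmark is half the largest length of an identified set:
$$
b^*_\epsilon=\tfrac12\sup\big\{\mathbb E[(r_+-r_-)\delta]:\ r_\pm\in\Gamma_\epsilon\text{ observationally equivalent}\big\}.
$$
Any estimator has the same distribution under $r_+$ and $r_-$. By the triangle inequality, its probability limit is at least $\frac12\mathbb E[(r_+-r_-)\delta]$ away from one of the two targets. Hence no estimator, linear or not, has worst-case specification error below $b^*_\epsilon$.

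### 3.2 The excess error of PAE for small $\epsilon$

**Theorem 1.** *Suppose that $e$ is bounded, $V>0$, and $\phi$ is four times continuously differentiable near one with $\phi''(1)>0$. Let*
$$
\kappa=-\frac{\phi'''(1)\,\mathbb E[e^3]}{3\,\phi''(1)^2\,V}.
$$
*Then, as $\epsilon\to0$, we have $b_\epsilon^*=\{2\epsilon V/\phi''(1)\}^{1/2}+O(\epsilon^{3/2})$ and*
$$
b_\epsilon(\gamma^{\rm P})=b^*_\epsilon+|\kappa|\,\epsilon+O(\epsilon^{3/2}),\qquad
b_\epsilon(\gamma^{\rm P}+\kappa\epsilon)=b^*_\epsilon+O(\epsilon^{3/2}).
$$

BW's local result compares the PAE with a fixed $\gamma$. Here the competitor is arbitrary and may depend on $\epsilon$.

For the distribution function in Section 2, $\mathbb E[e^3]=\mathbb E[p(1-p)(1-2p)]$. Here $p=\Phi(N)$, where $\Phi$ is the standard normal distribution function and $N$ is normal with mean proportional to $a-\mathbb E\alpha$. The integrand is odd in $N$ and negative for $N>0$. Thus $\kappa\neq0$ for the Kullback–Leibler divergence unless $a=\mathbb E\alpha$.

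### 3.3 The minimax estimator for fixed $\epsilon$

For $\eta\ge0$, define the convex loss
$$
L_\eta(y)=\sup_{r>0}\,\{(r-1)y-\eta\,\phi(r)\}\in[0,\infty].
$$
Take $\eta_+,\eta_-\ge0$, $\lambda\in\mathbb R^k$, and integrable functions $\omega(X)$ and $c(Z)$. Write $A(Z)=\omega(X)+\lambda'\psi(Z)$ and
$$
v_\pm=\eta_\pm\epsilon+\mathbb E\,L_{\eta_\pm}\big(A\pm(\delta-c)\big).
$$
When $v_+$ and $v_-$ are finite, set
$$
\gamma(z)=c(z)+\mathbb E[\delta-c]+\frac{v_+-v_-}{2}.\tag{2}
$$

**Theorem 2.** *Let $\epsilon>0$.*

*(i) Every function of the form (2) satisfies $b_\epsilon(\gamma)\le(v_++v_-)/2$.*

*(ii) If $b^*_\epsilon<\infty$, the minimum of $(v_++v_-)/2$ over $(\eta_+,\eta_-,\lambda,\omega,c)$ equals $b^*_\epsilon$. It is attained at a point where*
$$
c(z)\in\operatorname*{argmin}_{t\in\mathbb R}\ \mathbb E\big[L_{\eta_+}(A+\delta-t)+L_{\eta_-}(A-\delta+t)\ \big|\ Z=z\big].\tag{3}
$$
*The corresponding function $\gamma^*$ in (2) satisfies $b_\epsilon(\gamma^*)=b^*_\epsilon$. Its sample average therefore has minimum worst-case specification error among all estimators.*

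If $b^*_\epsilon=\infty$, every estimator has infinite worst-case error, so the theorem covers all nontrivial cases. Two divergences illustrate it.

For $\phi(r)=\frac12(r-1)^2$, the loss is $y^2/(2\eta)$ when $y\ge-\eta$, and $-y-\eta/2$ otherwise. Thus (3) is a posterior M-estimate of Huber type. Take $A=0$, $c=\gamma^{\rm P}$, and $\eta_\pm=\eta=(V/2\epsilon)^{1/2}$. The condition $\epsilon\le\bar\epsilon$ says that $|e|\le\eta$, so only the quadratic part is used and $v_\pm=(2\epsilon V)^{1/2}$. The pair $1\pm e/\eta$ shows that this value is $b^*_\epsilon$. We recover BW's Theorem 2.

For $\phi(r)=r\log r-r+1$, the loss is $\eta\{\exp(y/\eta)-1\}-y$. Suppose $\eta_\pm>0$, and let $\tau_\pm=1/\eta_\pm$ and $K_z(\tau)=\log\mathbb E[\exp(\tau\delta)\mid Z=z]$. Solving (3) gives
$$
c(z)=\frac{K_z(\tau_+)-K_z(-\tau_-)}{\tau_++\tau_-}+\frac{\tau_+-\tau_-}{\tau_++\tau_-}\,A(z).
$$
The last term has the same mean under every $r\in\Gamma_\epsilon$, so it can be replaced by a constant. The minimax estimator therefore averages a secant slope of $K_z$, whereas the PAE averages its slope at zero. An indicator target gives (1).

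For any $\phi$, both optimal multipliers $\eta_\pm$ are positive whenever $b^*_\epsilon<\mathbb E|e|/4$. Indeed, $L_0(y)\ge|y|$, so $\eta_\pm=0$ would imply $2b^*_\epsilon\ge\mathbb E|A\pm(\delta-c)|\ge\mathbb E|e|/2$.

### 3.4 Guarantees for PAE for fixed $\epsilon$

We first consider $\chi^2$ neighborhoods beyond the threshold.

**Theorem 3.** *Let $\phi(r)=\frac12(r-1)^2$ and $0<V<\infty$.*

*(i) If $\epsilon\ge\bar\epsilon>0$, then*
$$
b_\epsilon(\gamma^{\rm P})\le\frac{2\epsilon}{\epsilon+\bar\epsilon}\;b^*_\epsilon.
$$

*(ii) For every $\epsilon>0$, with $\tau=(2\epsilon/V)^{1/2}$,*
$$
\mathbb E\min\{\tau e^2,|e|\}\ \le\ b^*_\epsilon\ \le\ b_\epsilon(\gamma^{\rm P})\ \le\ \mathbb E[\tau e^2].
$$

*(iii) For every $t\ge1$ there is a model with finite support in which, at $\epsilon=t^2\bar\epsilon$,*
$$
\frac{b_\epsilon(\gamma^{\rm P})}{b^*_\epsilon}\ge\max\Big\{\frac{2t}{t+1},\ \frac{2t^2}{t^2+16}\Big\}.
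$$

BW's guarantee jumps from one to two at $\bar\epsilon$. Part (i) rises continuously, and gives $4/3$ at $\epsilon=2\bar\epsilon$. By part (iii), it has the right order at both ends. Its excess over one is within a factor 2 of the best possible, and its distance to two is within a factor 16.

Part (ii) allows $e$ to be unbounded. It bounds the excess error of the PAE by $\tau\,\mathbb E[e^2\mathbf 1\{\tau|e|>1\}]$. This is $o(\epsilon^{(p-1)/2})$ whenever $\mathbb E|e|^p<\infty$ and $p\ge2$.

We now return to general $\phi$. Let $Q_z$ be the quantile function of $e$ given $Z=z$, and let $\Lambda_z(q)=\int_q^1Q_z(y)\,dy\ge0$. Define the *posterior asymmetry* $S$ as the smallest constant $S\ge1$ such that, almost surely,
$$
\Lambda_Z(q)\le S\,\Lambda_Z(1-q)\quad\text{for all }q\in[0,1].
$$
We have $S=1$ exactly when the posterior of $\delta$ is almost surely symmetric about its mean.

**Theorem 4.** *If $S<\infty$, then for every $\phi$ and every $\epsilon>0$,*
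$$
b_\epsilon(\gamma^{\rm P})\le\frac{2S}{1+S}\;b^*_\epsilon.
$$
*In particular, the PAE is exactly minimax when the posterior is symmetric. For each given $\phi$, $\epsilon$ and $S$, the constant cannot be lowered.*

The symmetric case includes every target that is linear in $U$ in a linear model with a normal reference distribution.

### 3.5 Discussion

**Computation.** Given $(\eta_+,\eta_-,\lambda)$, the values $c(z)$ and $\omega(x)$ solve nested scalar convex problems. The remaining minimization is convex and has dimension $k+2$. An exact solution is not needed for a valid guarantee, since Theorem 2(i) holds at any trial value.

**Scope.** Like BW's theorems, ours concern population specification error. The function $\gamma^*$ depends on $\epsilon$ and on the distribution of $X$, through $(\eta_+,\eta_-,\lambda)$ and the additive constant. We do not study the sampling error from estimating these numbers. Nor do we determine the exact best constant between the bounds in parts (i) and (iii) of Theorem 3.

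## 4 Complements: two converses

There are now two conditions under which PAE are exactly minimax: a quadratic divergence with small $\epsilon$, and a symmetric posterior. Each is necessary in the following sense.

**Proposition 1.**

*(i) Let $\phi$ be twice continuously differentiable near one, with $\phi''(1)>0$. Then $\phi$ is quadratic near one if and only if every model with finite support satisfies $b_\epsilon(\gamma^{\rm P})=b^*_\epsilon$ for all sufficiently small $\epsilon$.*

*(ii) Consider a model with bounded $e$, no covariates and no moment restrictions. In Kullback–Leibler neighborhoods, $b_\epsilon(\gamma^{\rm P})=b^*_\epsilon$ for all sufficiently small $\epsilon$ if and only if $S=1$.*

## 5 Conclusion

Averaging a posterior summary minimizes worst-case specification error in every $\phi$-divergence neighborhood, provided the summary is matched to the neighborhood. The posterior mean is the right summary when the posterior is symmetric. In other cases, our bounds on the cost of using it can be computed from the reference model.

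# APPENDIX

## S1 Proofs of Theorems 1–4 and Proposition 1

We use two lemmas, proved in Section S2. Both allow the reference probability space to be enlarged by auxiliary random variables.

**Lemma S1.** *Let $r\in\Gamma_\epsilon$. Let $\tilde r_\pm\ge0$ be random variables with $\mathbb E\,\phi(\tilde r_\pm)\le\epsilon$ and $\mathbb E[\tilde r_\pm\mid Z]=\mathbb E[r\mid Z]$. Then $re$ and $\tilde r_\pm e$ are integrable, and $\mathbb E[(\tilde r_+-\tilde r_-)e]\le2b^*_\epsilon$.*

In particular, $b_\epsilon(\gamma^{\rm P})=\sup_{r\in\Gamma_\epsilon}|\mathbb E[re]|$. The second lemma is a conditional version of the two-point decomposition used in Skorokhod embedding (Kallenberg, 2002, Chapter 14).

**Lemma S2.** *There are random variables $a,b$, both zero or both positive and at most $\operatorname{ess\,sup}|e|$, such that $e\in\{a,-b\}$ and $\mathbb E[e\mid\mathcal H]=0$ for $\mathcal H=\sigma(Z,a,b)$. Consequently $\mathbb E[e^2\mid\mathcal H]=ab$.*

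We also use the inequality
$$
(r-1)y\le\eta\,\phi(r)+L_\eta(y),\tag{S1}
$$
which holds whenever $\phi(r)<\infty$. The case $r=0$ follows by taking a limit.

### S1.1 Proof of Theorem 1

Write $\phi_j=\phi^{(j)}(1)$, $s=\{2\epsilon/(\phi_2V)\}^{1/2}$, and $B_\pm=\sup_{r\in\Gamma_\epsilon}\pm\mathbb E[re]$. Since $\phi\ge0$, we have $\phi_1=0$.

Near zero, $L_1'=(\phi')^{-1}-1$. Therefore
$$
L_1(y)=\frac{y^2}{2\phi_2}-\frac{\phi_3y^3}{6\phi_2^3}+O(y^4).
$$
Apply (S1) with $\eta=1$ and $y=\pm\phi_2se$, take expectations, and divide by $\phi_2s$. This gives
$$
B_\pm\le Vs\mp\frac{\phi_3\mathbb E[e^3]}{6\phi_2}s^2+O(s^3)=Vs\pm\kappa\epsilon+O(\epsilon^{3/2}).
$$

For the lower bounds, use
$$
\mathbb E\,\phi(1+ye)=\tfrac12\phi_2Vy^2+\tfrac16\phi_3\mathbb E[e^3]y^3+O(y^4).
$$
For small $\epsilon$, this equals $\epsilon$ at two points $y_\pm=\pm s+\kappa\epsilon/V+O(\epsilon^{3/2})$. The ratios $1+y_\pm e$ are positive and have conditional mean one given $Z$. They are therefore observationally equivalent members of $\Gamma_\epsilon$. It follows that $B_\pm\ge\pm Vy_\pm$ and $b^*_\epsilon\ge V(y_+-y_-)/2$.

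Hence $B_\pm=Vs\pm\kappa\epsilon+O(\epsilon^{3/2})$ and $b^*_\epsilon\ge Vs+O(\epsilon^{3/2})$. For any constant $h$,
$$
b^*_\epsilon\le b_\epsilon(\gamma^{\rm P}+h)=\max\{B_+-h,\ B_-+h\}.
$$
Taking $h=\kappa\epsilon$ and $h=0$ proves the three claims. ∎

### S1.2 Proof of Theorem 2

**Part (i).** Let $r\in\Gamma_\epsilon$. Then $rA$ is integrable and $\mathbb E[(r-1)A]=0$. By (S1),
$$
\pm(r-1)(\delta-c)\le\eta_\pm\phi(r)+L_{\eta_\pm}\big(A\pm(\delta-c)\big)-(r-1)A.
$$
Both right-hand sides are integrable. Hence $(r-1)(\delta-c)$ is integrable, with mean in $[-v_-,v_+]$. The claim follows from
$$
\mathbb E[r(\delta-\gamma)]=\mathbb E[(r-1)(\delta-c)]-\frac{v_+-v_-}{2}.
$$

**Part (ii).** By part (i) and $b_\epsilon(\gamma)\ge b^*_\epsilon$, it suffices to find a point that satisfies (3) and $v_++v_-\le2b^*_\epsilon$.

*Step 1: the finite-dimensional multipliers.* Let $\mathcal C$ be the convex set of pairs $(r_+,r_-)$ that are bounded, bounded away from zero, observationally equivalent, and satisfy $\mathbb E[r_\pm\mid X]=1$. Let $H(p_+,p_-,q)$ be the supremum of $\mathbb E[(r_+-r_-)\delta]$ over pairs in $\mathcal C$ with
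$$
\mathbb E\,\phi(r_\pm)\le p_\pm,\qquad \mathbb E[(r_++r_--2)\psi]=q.
$$
The function $H$ is concave, and nondecreasing in $p_\pm$. Pairs that are feasible at $(\epsilon,\epsilon,0)$ consist of members of $\Gamma_\epsilon$, so $0\le H(\epsilon,\epsilon,0)\le2b^*_\epsilon$.

Let $\mathcal N$ be the linear span of the attainable vectors $q$. Choose pairs $(1,1)+d_l\in\mathcal C$ whose vectors $q$ form a basis of $\mathcal N$. For all $\theta$ near zero, the pair $(1,1)+\sum_l\theta_ld_l$ belongs to $\mathcal C$ and has both divergences below $\epsilon/2$. Thus $(\epsilon,\epsilon,0)$ is interior to $\{H>-\infty\}$, relative to $\mathbb R^2\times\mathcal N$.

Since $H$ is concave and finite at that point, it has a supergradient $(\eta_+,\eta_-,-\lambda)$ there. Monotonicity gives $\eta_\pm\ge0$. Every pair in $\mathcal C$ therefore satisfies
$$
\mathbb E\big[(r_+-r_-)\delta+(r_++r_--2)\lambda'\psi-\eta_+\phi(r_+)-\eta_-\phi(r_-)\big]\le2b^*_\epsilon-(\eta_++\eta_-)\epsilon.\tag{S2}
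$$

*Step 2: smooth approximations.* For integers $j\ge2$, let
$$
L_{\eta,j}(y)=\max_{1/j\le r\le j}\{(r-1)y-\eta\phi(r)-(r-1)^2/j\}.
$$
The maximizer is unique. Hence $L_{\eta,j}$ is nonnegative, convex, Lipschitz and continuously differentiable, and the maximizer equals $1+L_{\eta,j}'(y)$. Moreover, $L_{\eta,j}$ increases to $L_{\eta,\infty}:=L_\eta$.

For $2\le j\le\infty$ and scalars $A$ and $c$, define
$$
\begin{aligned}
\ell_j(z,A,c)&=\mathbb E\big[L_{\eta_+,j}(A+\delta-c)+L_{\eta_-,j}(A-\delta+c)\mid Z=z\big],\\
\bar\ell_j(z,A)&=\min_{c\in\mathbb R}\ell_j(z,A,c),\\
J_j(x)&=\min_{\omega\in\mathbb R}\mathbb E\big[\bar\ell_j(Z,\omega+\lambda'\psi)\mid X=x\big].
\end{aligned}
$$
Taking $r=1/2$ and $r=3/2$ shows that $L_{\eta_\pm,j}(y)\ge|y|/2-C/2$, for a constant $C$ independent of $j$. Consequently,
$$
\ell_j(z,A,c)\ge\max\{|A|,\ |c-\gamma^{\rm P}(z)|\}-C.\tag{S3}
$$

If lower semicontinuous functions on $\mathbb R$ increase to a limit and the first is coercive, then all minima are attained and they increase to the minimum of the limit. This follows from compactness of the nested sublevel sets. Apply this fact first in $c$ and then in $\omega$, using (S3) and monotone convergence. All the minima above exist, and $\bar\ell_j\uparrow\bar\ell_\infty$ and $J_j\uparrow J_\infty$.

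For finite $j$, each objective is measurable in the conditioning variable and continuous in the choice variable. Such functions, and their increasing limits, are normal integrands. A normal integrand whose minimum is attained has a measurable minimizer (Rockafellar and Wets, 1998, Theorem 14.37). We may thus choose a measurable minimizer $\omega_j(X)$ and, at $A_j=\omega_j+\lambda'\psi$, a measurable minimizer $c_j(Z)$.

*Step 3: the value of the approximations.* Fix $j<\infty$ and set
$$
r_\pm=1+L'_{\eta_\pm,j}\big(A_j\pm(\delta-c_j)\big)\in[1/j,j].
$$
The derivatives are bounded, so we may differentiate under the expectations. The first-order condition for $c_j$ is $\mathbb E[r_+-r_-\mid Z]=0$.

The convex function $\bar\ell_j(Z,\cdot)$ lies below the differentiable function $\ell_j(Z,\cdot,c_j)$ and touches it at $A_j$. It is therefore differentiable at $A_j$, with derivative $\mathbb E[r_++r_--2\mid Z]$. The first-order condition for $\omega_j$ is then $\mathbb E[r_++r_--2\mid X]=0$. These two conditions show that $(r_+,r_-)\in\mathcal C$.

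Since $r_\pm$ attain the maxima that define $L_{\eta_\pm,j}$,
$$
\bar\ell_j(Z,A_j)\le\mathbb E\big[(r_+-r_-)(\delta-c_j)+(r_++r_--2)A_j-\eta_+\phi(r_+)-\eta_-\phi(r_-)\mid Z\big].
$$
The term in $c_j$ vanishes given $Z$, and the term in $\omega_j$ vanishes given $X$. What remains is the integrand of (S2). Hence
$$
\mathbb E\,J_j(X)\le2b^*_\epsilon-(\eta_++\eta_-)\epsilon.
$$

*Step 4: the limit.* By monotone convergence, the last inequality also holds for $j=\infty$. By (S3), $A_\infty$ and $c_\infty-\gamma^{\rm P}$ are then integrable, and so are $\omega_\infty$ and $c_\infty$. These functions satisfy (3), and
$$
v_++v_-=(\eta_++\eta_-)\epsilon+\mathbb E\,J_\infty(X)\le2b^*_\epsilon.\qquad∎
$$

### S1.3 Proof of Theorem 3

Take $a,b,\mathcal H$ from Lemma S2. For $\mathcal H$-measurable $f$, write $\langle f\rangle=\mathbb E[fab]/V$. This is an expectation under a probability measure. For $\mathcal H$-measurable $m$ and $s$,
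$$
\mathbb E[(m+se)e]=V\langle s\rangle,\qquad \mathbb E(m+se-1)^2=\mathbb E(m-1)^2+V\langle s^2\rangle,\tag{S4}
$$
whenever the second expression is finite.

**Part (i).** Rescale so that $\operatorname{ess\,sup}|e|=1$. Let $t^2=\epsilon/\bar\epsilon=2\epsilon/V\ge1$ and $D=2b^*_\epsilon/V$. Fix $r\in\Gamma_\epsilon$. Changing the sign of $\delta$ if needed, assume $\mathbb E[re]\ge0$.

Since $e$ takes at most two values given $\mathcal H$, we can write $\mathbb E[r\mid\mathcal H,e]=m+s_0e$. Here $m=\mathbb E[r\mid\mathcal H]$, and $s_0$ is $\mathcal H$-measurable and set to zero when $a=b=0$. Let $s=\max\{s_0,0\}$ and $B=\langle s\rangle$. Nonnegativity of $r$, Jensen's inequality and (S4) give
$$
sb\le m,\qquad \mathbb E(m-1)^2+V\langle s^2\rangle\le2\epsilon,\qquad \mathbb E[re]\le VB.
$$
In particular, $\langle s^2\rangle\le t^2$ and $B\le t$. It suffices to prove
$$
D\ge B+B/t^2.\tag{S5}
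$$

*Two equivalent pairs.* Let $w=\min\{s,m\}$. The variables $m+se$ and $m-we$ are nonnegative and satisfy the conditions of Lemma S1. Hence
$$
D\ge B+\langle w\rangle.\tag{S6}
$$
Next, let $u\ge0$ be $\mathcal H$-measurable, with $ub\le1$ and $\langle u^2\rangle\le t^2$. Lemma S1 applies to $1+ue$ and $1-e$, with the reference ratio $1$ in place of $r$. Hence
$$
D\ge1+\langle u\rangle.\tag{S7}
$$
If $B\le1$, then (S7) with $u=1$ proves (S5). If $\langle w\rangle\ge B/t^2$, then (S6) proves it. We may therefore assume $1<B\le t$ and $\langle w\rangle<B/t^2$.

*Choice of $u$.* Let $u_0=s/w$ when $s>0$, and $u_0=1$ otherwise. Then $u_0\ge1$, and $u_0b\le1$ because $b\le1$ and $sb\le m$. Put $u=\min\{u_0,T\}$. If $\langle u_0^2\rangle\le t^2$, take $T=\infty$. Otherwise, choose $T\in[1,\infty)$ by continuity so that $\langle u^2\rangle=t^2$.

Write $G=\langle u\rangle$, so that $1\le G\le t<t^2$. We have
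$$
\frac1T\le\frac{G-1}{t^2-G}.
$$
This is trivial for $T=\infty$, and follows from $\langle(u-1)(T-u)\rangle\ge0$ otherwise.

Furthermore, $s/u=\max\{w,s/T\}\le(1-1/T)w+s/T$. Thus
$$
\langle s/u\rangle\le\frac{B}{t^2}\Big(1+\frac{t^2-1}{T}\Big).
$$
Hölder's inequality gives $B^3\le\langle u\rangle\langle s/u\rangle\langle s^2\rangle$. Combining these bounds,
$$
B^2\le G\Big[1+(G-1)\frac{t^2-1}{t^2-G}\Big].\tag{S8}
$$

*Conclusion.* Let $G_0=B+1/B-1$, and suppose that $G\le G_0$. The right-hand side of (S8) is increasing in $G$ and nonincreasing in $t^2$. Since $G_0<B^2\le t^2$, we may replace $G$ by $G_0$ and $t^2$ by $B^2$. Use
$$
G_0-1=\frac{(B-1)^2}{B},\qquad B^2-G_0=\frac{(B-1)(B^2+1)}{B}.
$$
Then (S8) gives $B^3(B^2+1)\le(B^2-B+1)(B^3-B+2)$. Equivalently,
$$
(B-1)(B^3+2B^2-B+2)\le0,
$$
which is false for $B>1$. Hence $G>G_0$, and (S7) gives $D>B+1/B\ge B+B/t^2$. This proves (S5).

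**Part (ii).** The Cauchy–Schwarz inequality gives $b_\epsilon(\gamma^{\rm P})\le(2\epsilon V)^{1/2}=\tau V$.

For the lower bound, let $f(y)=\min\{\tau,1/y\}$, with $f(0)=\tau$. By (S4), Lemma S1 applies to $1+f(b)e$ and $1-f(a)e$. Thus
$$
b^*_\epsilon\ge\tfrac12\,\mathbb E\big[ab\,\{f(a)+f(b)\}\big].
$$
Since $f$ is nonincreasing, on $\{ab>0\}$ we have
$$
ab\,\frac{f(a)+f(b)}2\ \ge\ ab\,\frac{af(a)+bf(b)}{a+b}\ =\ \mathbb E\big[\min\{\tau e^2,|e|\}\mid\mathcal H\big].
$$
Taking expectations completes the proof.

**Part (iii).** For $0<h\le1$, let $F_h$ put probability $h/(1+h)$ on $1$ and the remainder on $-h$. It has mean zero and variance $h$. Both examples have $\delta=e$, no covariates and no moment restrictions.

First, let $Y$ be constant and $e\sim F_h$, with $h=1/t$. Then $2\epsilon=t^2V=1/h$. The point mass on $\{e=1\}$ has $\mathbb E(r-1)^2=1/h$, so $b_\epsilon(\gamma^{\rm P})=1$. The range of $e$ has length $1+h$, so $b^*_\epsilon\le(1+h)/2$. The ratio is at least $2t/(t+1)$.

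The second bound is trivial unless $t>4$. In that case let $h=16/t^2$, and let $Y\in\{0,1\}$ be equally likely. Given $Y=1$, let $e\sim F_h$. Given $Y=0$, let $e=\pm(1+h)/2$ with equal probabilities. Then
$$
V=\frac{1+6h+h^2}{8},\qquad 2\epsilon=\frac{2(1+6h+h^2)}{h}.
$$
The point mass on $\{e=1\}$ has $\mathbb E(r-1)^2=(2+h)/h\le2\epsilon$, so $b_\epsilon(\gamma^{\rm P})=1$. Both conditional ranges have length $1+h$, so $b^*_\epsilon\le(1+h)/2$. The ratio is at least $2t^2/(t^2+16)$. ∎

### S1.4 Proof of Theorem 4

By randomizing within the atoms of the posterior, write $e=Q_Z(\xi)$, with $\xi$ uniform on $(0,1)$ and independent of $Z$. Fix $r\in\Gamma_\epsilon$, and let $R_Z$ be its conditional quantile function given $Z$. The variables $\tilde r_+=R_Z(\xi)$ and $\tilde r_-=R_Z(1-\xi)$ have the same conditional distribution as $r$. Lemma S1 therefore applies to them.

We use the standard rearrangement bound. Any event $F$ of conditional probability $1-q$ satisfies
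$$
-\Lambda_Z(1-q)\le\mathbb E[e\,\mathbf 1_F\mid Z]\le\Lambda_Z(q).
$$
The bounds are attained at $\{\xi<1-q\}$ and $\{\xi>q\}$, respectively. Let $q_Z(y)=\Pr(r\le y\mid Z)$, and define
$$
I_+=\mathbb E\int_0^\infty\Lambda_Z(q_Z(y))\,dy,\qquad I_-=\mathbb E\int_0^\infty\Lambda_Z(1-q_Z(y))\,dy.
$$
Apply the bound to $F=\{r>y\}$ and integrate over $y$. Fubini's theorem applies by the integrability in Lemma S1, and gives
$$
-I_-=\mathbb E[\tilde r_-e]\le\mathbb E[re]\le\mathbb E[\tilde r_+e]=I_+.
$$
By Lemma S1, $I_++I_-\le2b^*_\epsilon$. By the definition of $S$, $I_\pm\le S\,I_\mp$. Therefore
$$
|\mathbb E[re]|\le\max\{I_+,I_-\}\le\frac{2S}{1+S}\,b^*_\epsilon.
$$

For sharpness, let $X$ be binary with $\Pr(X=1)=\pi$, let $Y$ be constant, and omit $\psi$. Take $\delta=XU$, with $U\sim F_h$ independent of $X$ and $h=1/S$. On $\{X=1\}$ we have $\Lambda(q)=\min\{hq,1-q\}$, so the asymmetry is $S$.

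Any given distribution of $U\mid X=1$ that charges both points is allowed by $\Gamma_\epsilon$ once $\pi$ is small. Thus $b_\epsilon(\gamma^{\rm P})/\pi\to1$ as $\pi\to0$, while $b^*_\epsilon\le\pi(1+h)/2$. The ratio tends to $2S/(1+S)$. ∎

### S1.5 Proof of Proposition 1

The case $V=0$ is trivial, so assume $V>0$.

**Part (i).** If $\phi$ is quadratic near one, then $\kappa=0$ and all remainders in Section S1.1 vanish for small $\epsilon$. Hence $b_\epsilon(\gamma^{\rm P})=b^*_\epsilon$.

For the converse, we use the following fact twice. Suppose $f$ is differentiable at zero, $f(0)=0$, and $f(2s)=2f(s)$ for small $s>0$. Then $f(s)=2^jf(2^{-j}s)\to f'(0)s$, so $f(s)=f'(0)s$.

First let $Y$ be constant, with $e=2$ or $e=-1$ with probabilities $1/3$ and $2/3$. Then $\Gamma_\epsilon=\{1+se:s_-\le s\le s_+\}$ for small $\epsilon$, and
$$
b_\epsilon(\gamma^{\rm P})=V\max\{s_+,-s_-\},\qquad b^*_\epsilon=V(s_+-s_-)/2.
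$$
Equality for all small $\epsilon$ forces $\mathbb E\,\phi(1+se)=\mathbb E\,\phi(1-se)$ for small $s$. This says that $f(2s)=2f(s)$ for $f(s)=\phi(1+s)-\phi(1-s)$. Since $f'(0)=0$, the function $\phi$ is locally symmetric about one.

Next let $Y\in\{0,1\}$ be equally likely. The event $Y=0$ consists of a single support point, with $e=0$. Given $Y=1$, $e$ has the preceding distribution. For small $\epsilon$, the set $\Gamma_\epsilon$ is compact, strictly convex, and invariant under $r\mapsto2-r$. So $\mathbb E[re]$ has a unique maximizer $r_+$ and a unique minimizer $2-r_+$.

If $b_\epsilon(\gamma^{\rm P})=b^*_\epsilon$, these two must be observationally equivalent. Then $\mathbb E[r_+\mid Y]=1$, so $r_+=1+se$. As $\epsilon$ varies, $s$ takes all small positive values. The Lagrange condition reads $\phi'(r_+)=c_0+c_1e$, and the point $Y=0$ gives $c_0=0$. The other two points and symmetry give $\phi'(1+2s)=2\phi'(1+s)$. Hence $\phi'$ is linear near one.

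**Part (ii).** Sufficiency follows from Theorem 4. For necessity, let $K(\tau)=\log\mathbb E\exp(\tau e)$ and $r_\tau=\exp\{\tau e-K(\tau)\}$. The divergence of $r_\tau$ is $\tau K'(\tau)-K(\tau)$. For small $\epsilon$, choose $\tau_\pm>0$ so that $r_{\tau_+}$ and $r_{-\tau_-}$ have divergence $\epsilon$.

Every $r\in\Gamma_\epsilon$ satisfies
$$
0\le\mathbb E[r\log(r/r_{\tau_+})]\le\tau_+\{K'(\tau_+)-\mathbb E[re]\}.
$$
So $r_{\tau_+}$ maximizes $\mathbb E[re]$, and by Pinsker's inequality every maximizing sequence converges to it in $L^1$. The same holds for minimizing sequences and $r_{-\tau_-}$. Therefore $b_\epsilon(\gamma^{\rm P})=b^*_\epsilon$ implies
$$
K'(\tau_+)=-K'(-\tau_-),\qquad \mathbb E[r_{\tau_+}\mid Z]=\mathbb E[r_{-\tau_-}\mid Z].
$$
The two sides of the first identity have derivatives $1/\tau_+$ and $1/\tau_-$ in $\epsilon$. Hence $\tau_+=\tau_-=:\tau$, and equality of the divergences gives $K(\tau)=K(-\tau)$.

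By the second identity, almost surely $\mathbb E[\exp(\tau e)\mid Z]=\mathbb E[\exp(-\tau e)\mid Z]$ for all small rational $\tau$. Since $e$ is bounded, its posterior distribution is symmetric. ∎

## S2 Proofs of technical lemmas

**Proof of Lemma S1.** We use Jensen's inequality to stay inside the neighborhood, as BW do in proving their Theorem 3. Let $m=\mathbb E[r\mid Z]$ and $r_\pm=\mathbb E[\tilde r_\pm\mid U,X]$. All three have divergence at most $\epsilon$. The other constraints in $\Gamma_\epsilon$ depend on a ratio only through its conditional mean given $Z$. Hence $m$, $r_+$ and $r_-$ are observationally equivalent members of $\Gamma_\epsilon$.

By Assumption 1, $m\delta$ is integrable, and so $m\gamma^{\rm P}$ is integrable too. It follows that $\gamma^{\rm P}$ is integrable under $r$, $r_+$ and $r_-$, with the same mean. This gives the integrability claims, and
$$
\mathbb E[(\tilde r_+-\tilde r_-)e]=\mathbb E[(r_+-r_-)\delta]\le2b^*_\epsilon.\qquad∎
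$$

**Proof of Lemma S2.** Let $F_Z^+$ and $F_Z^-$ be the conditional distributions of $e$ and $-e$, restricted to $(0,\infty)$. They have the same first moment $\mu_Z$, because $\mathbb E[e\mid Z]=0$.

If $e=0$, set $a=b=0$. If $e>0$, set $a=e$ and draw $b$ from $b\,F_Z^-(db)/\mu_Z$. If $e<0$, set $b=-e$ and draw $a$ from $a\,F_Z^+(da)/\mu_Z$.

Given $Z$, the last two cases assign to $(a,b)$ the measures
$$
\frac{b}{\mu_Z}F_Z^+(da)F_Z^-(db)\qquad\text{and}\qquad\frac{a}{\mu_Z}F_Z^+(da)F_Z^-(db).
$$
Thus $\Pr(e=a\mid\mathcal H)=b/(a+b)$ on $\{ab>0\}$, which gives both conditional moments. The bound on $a$ and $b$ holds by construction. ∎
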